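\documentclass[11pt,reqno]{amsproc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\Bz}{Bz}

\begin{document}

\title[Penrose's law up to the critical point]
{On Penrose's law for lattice voters up to the critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For independent voters, the chance of casting a decisive vote is inversely
proportional to the expected margin. We examine this relation for voters who
follow the infinite-volume nearest neighbor Ising model on $\Z^d$, $d\ge2$. The
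states are large dilates of $M$ fixed disjoint bounded open sets, and they
interact across their borders. We prove that the relation holds up to constant
factors for every coupling up to and including the critical one, and that it
fails for larger couplings. The main result is a two-sided estimate for couplings
up to the critical one: if $s$ is the typical margin, then every vector of margins
of size $O(s)$ and of the correct parity has probability of order $s^{-M}$. For
$d\ge3$ the constants do not depend on the coupling. In particular, for the
critical three-dimensional Ising model, every subsequential scaling limit of these
$M$ magnetizations has a smooth joint density which is strictly positive everywhere.
\end{abstract}

\maketitle

\section{Introduction}

A union of states often takes its decisions in two steps. The citizens of each
state settle a question by majority, and a council combines the answers of the
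states. Whoever designs the council has to decide how much say each state gets.

Two principles are in common use. One asks that all citizens have the same
probability of changing the final decision. This probability is their
\emph{power}, and it is governed by the chance of a tie in the home state. The
other asks that the council vote be close to the popular vote. Kirsch \cite{Kir}
showed that, for mutually independent states, the weights which minimize the mean
square distance between the two are proportional to the \emph{expected margins}.

Among $N$ independent voters, a given one is decisive with probability about
$\sqrt{2/(\pi N)}$, and the expected margin is about $\sqrt{2N/\pi}$. Hence
\begin{equation}\label{eq:penrose}
\text{power of a voter}\;\approx\;\frac2\pi\cdot
\frac{\text{Banzhaf power of the home state}}{\text{expected margin in the home state}},
\end{equation}
and both principles lead to the square root of the population \cite{Pen,FM}. We
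call \eqref{eq:penrose} \emph{Penrose's relation}.

Election data do not support independence \cite{GKB}. Kirsch therefore proposed
to treat voters as interacting spins. He computed the expected margin in the mean
field model on both sides of its phase transition, and pointed to the Ising model
on $\Z^d$ as a case in which the neighborhood structure matters. Grimmett
\cite{Gri} discussed this lattice model and stressed that Penrose's relation is
false for general dependent voters. Kirsch and Toth \cite{KT} added interaction
across borders to the mean field model and found the least squares weights away
from the critical point.

In this paper we decide for which couplings Penrose's relation survives on the
lattice. Up to constant factors, it holds precisely when the coupling does not
exceed the critical one. The interesting case is the critical point. There the
margins have an order strictly between $\sqrt N$ and $N$, and the results of
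different states remain correlated however large the states are.

A voter is decisive if the home state is tied \emph{and} the other states split in
a suitable way. We therefore need a lower bound for the probability of an exact
election result, with arbitrary signs in adjacent states. Our main result,
Theorem \ref{th:main}, gives such a bound and a matching upper bound. The usual
correlation inequalities favor agreement and do not give it. Nor can we read it
off from a scaling limit, since no description of the limit is available to us in
dimension three.

Let us compare this with earlier work on the magnetization. Below the critical
coupling there is a central limit theorem \cite{New80}, and Dobrushin and Tirozzi
\cite{DT} showed how to make such a theorem local. Chang \cite{Cha} proved upper
bounds of order $N^{-1/2}$ for point probabilities in general Ising models. At the
critical point this is too large by a power of $N$. In the critical planar model,
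the limiting magnetization of one square has an analytic density \cite{CGN}, which
is strictly positive and has precisely known tails \cite{Den}. For $d\ge4$ the
critical scaling limits are Gaussian, see \cite{ADC}. Our argument uses neither
planarity nor Gaussianity. Its main inputs are reflection symmetry and the
sliding-scale infrared bound of Aizenman and Duminil-Copin \cite{ADC}.

Section \ref{sec:model} introduces the model. Sections \ref{sec:results} and
\ref{sec:power} contain the results, and Section \ref{sec:chain} the two estimates
behind them. All proofs are in the appendices (Sections \ref{app:facts} to
\ref{app:main}).

\section{The general model\label{sec:model}}

Let $d\ge2$. At each site $x\in\Z^d$ there is a voter with vote $X_x=\pm1$. In a
finite box, a configuration has probability proportional to
\[
\exp\Big(J\sum_{\{x,y\}}X_xX_y\Big),
\]
where the sum runs over pairs of nearest neighbors and $J\ge0$. Let $\P^\pm$ be
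the infinite-volume limits with all boundary votes equal to $\pm1$. Our voting
measure is $\P=\frac12(\P^++\P^-)$. It treats `yes' and `no' alike. There is a
critical coupling $J_c\in(0,\infty)$ such that the Gibbs measure is unique exactly
when $J\le J_c$ (see \cite{MW,ADS} for $J=J_c$).

Fix disjoint, nonempty, bounded open sets $\Omega_1,\dots,\Omega_M\subset\R^d$.
They may share borders. For a large integer $L$, the state $\nu$ is
$\Lambda_\nu=L\Omega_\nu\cap\Z^d$, with population $N_\nu=|\Lambda_\nu|$. We write
\[
S(A)=\sum_{x\in A}X_x,\qquad S_\nu=S(\Lambda_\nu).
\]
The state votes $\xi_\nu=1$ if $S_\nu>0$, and $\xi_\nu=-1$ otherwise. The council
applies a rule $\Gamma:\{\pm1\}^M\to\{\pm1\}$, for instance a weighted majority.
The Banzhaf power $\Bz_\nu$ is the fraction of the $2^{M-1}$ votes of the other
states for which $\Gamma$ depends on $\xi_\nu$. The power $\Pow(x)$ of a voter is
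the probability that reversing $X_x$ alone reverses the decision of the council.

Throughout, $|\cdot|$ is the maximum norm on vectors. We set
\[
G(z)=\E(X_0X_z),\qquad \chi(\ell)=\sum_{|z|\le\ell}G(z),\qquad
s=s_L=\big(L^d\chi(L)\big)^{1/2}.
\]
For $J\le J_c$, both $\E|S_\nu|$ and the standard deviation of $S_\nu$ are of
order $s$ (see Section \ref{app:facts}).

The positive constants $c,C$ may change from line to line. They depend on $d$, the
sets $\Omega_\nu$ and other fixed parameters, but never on $L$. \emph{For $d\ge3$
they do not depend on $J\in[0,J_c]$. For $d=2$ we keep $J$ fixed, and they may
depend on it.} Accordingly, a sequence of pairs $(J,L)$ is called
\emph{admissible} if $L\to\infty$, $0\le J\le J_c$, and $J$ is constant in case
$d=2$. We suppress the index of such a sequence.

\section{The distribution of election results\label{sec:results}}

Call $n\in\Z^M$ a \emph{result} if $n_\nu\equiv N_\nu \pmod 2$ for all $\nu$. All
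results of typical size turn out to be about equally likely.

\begin{theorem}\label{th:main}
Fix $d\ge2$, the sets $\Omega_\nu$, and $R>0$. There are $c,C,L_0$ such that
\[
c\,s^{-M}\;\le\;\P(S_1=n_1,\dots,S_M=n_M)\;\le\;C\,s^{-M}
\]
for $0\le J\le J_c$, all $L\ge L_0$ and every result $n$ with $|n|\le Rs$. For
$d\ge3$ the constants $c,C,L_0$ are independent of $J$.
\end{theorem}

The vectors $(S_1,\dots,S_M)/s$ have bounded second moments. So every admissible
sequence has a subsequence along which they converge in law.

\begin{theorem}\label{th:limit}
Suppose that $(S_1,\dots,S_M)/s$ converges in law along an admissible sequence.
Then the limit has a density $\rho\in C^\infty(\R^M)$, and
\begin{enumerate}
\item $(s/2)^M\,\P(S_1=n_1,\dots,S_M=n_M)-\rho(n/s)\to0$, uniformly over all
results $n$;
\item $\rho(u)>0$ for every $u\in\R^M$.
\end{enumerate}
\end{theorem}

\begin{remarks}\normalfont
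(1) Divide a large cube of the critical three-dimensional model into a fixed
number of equal subcubes. By part (2), any prescribed pattern of their
magnetizations, a checkerboard for example, occurs with a probability that stays
bounded below as the cube grows.

(2) Likewise, each of the $2^M$ council votes has probability at least $c$. Hence
the matrix $\E(\xi_\nu\xi_\mu)$ stays uniformly positive definite. The linear
equations for the least squares weights \cite[Section 1.2]{KT} therefore have a
unique solution in each of these limits, including those at $J_c$.
\end{remarks}

\section{The power of a voter\label{sec:power}}

Let $D_\nu$ be the set of $u\in\R^M$ with $u_\nu=0$ for which the signs of the
other coordinates make state $\nu$ decisive in the council.

\begin{theorem}\label{th:power}
Fix $d\ge2$ and the sets $\Omega_\nu$, and let $\Gamma$ be any council rule.
\begin{enumerate}
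\item If $0\le J\le J_c$ and $L$ is large, then every voter $x\in\Lambda_\nu$ satisfies
\[
c\,\frac{\Bz_\nu}{\E|S_\nu|}\;\le\;\Pow(x)\;\le\;C\,\frac{\Bz_\nu}{\E|S_\nu|}.
\]
For $d\ge3$ this is uniform in $J$. In the situation of Theorem \ref{th:limit},
\begin{equation}\label{eq:powlimit}
s\,\Pow(x)\;\longrightarrow\;2\int_{D_\nu}\rho
\end{equation}
uniformly in $x\in\Lambda_\nu$, where the integral is $(M-1)$-dimensional.
\item If $J>J_c$ is fixed, then $\Pow(x)\le C(J)\,N_\nu^{-3/2}$ for
$x\in\Lambda_\nu$. In particular $\Pow(x)\,\E|S_\nu|\to0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Example:} Let $J=J_c$ and $\Bz_\nu>0$. The known bounds on $G$,
collected in \cite[Section 1]{DP}, show that $\Pow(x)$ is of order
$N_\nu^{-15/16}$ for $d=2$, and of order $N_\nu^{-1/2-1/d}$ for $d\ge5$. For $d=3$
it lies between $cN_\nu^{-5/6}$ and $CN_\nu^{-2/3}$. So the square root is lost,
although Penrose's relation persists.

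\begin{remarks}\normalfont
(1) Let $J<J_c$ be fixed and let the boundaries of the $\Omega_\nu$ have measure
zero. Then $\rho$ is a product of Gaussians \cite{New80}, and \eqref{eq:powlimit}
gives \eqref{eq:penrose} with the constant $2/\pi$.

(2) In \cite{Kir} the states are mutually independent. To model this, let $d\ge3$
and put each state on its own copy of the lattice, with a common shape, an odd
population, its own large $L$ and its own $J\le J_c$. Then $\Pow(x)$ is $\Bz_\nu$
times the power within the state. The case $M=1$ now gives the bounds in (1) with
constants that depend only on $d$ and the shape.
\end{remarks}

\section{Voting models as Markov chains\label{sec:chain}}

Let $J\le J_c$, and let $\eta_k$ denote the votes in the layer $\{x_1=k\}$. The
layers form a stationary reversible Markov chain (Section \ref{app:facts}). We use
this structure, in coordinate and in diagonal directions, to prove two estimates.

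For a finitely supported $f:\Z^d\to\R$ put
\[
X(f)=\sum_xf(x)X_x,\qquad \phi(f)=\E\,e^{iX(f)}.
\]
The first estimate says that one cube makes $\phi(f)$ small, whatever signs and
sizes $f$ takes around it.

\begin{theorem}\label{th:fourier}
There is $\gamma=\gamma(d)>0$ with the following property. Fix an integer
$\kappa\ge1$ and let $0\le J\le J_c$. If $f$ vanishes outside
$[-\kappa L,\kappa L]^d$ and equals $t\in[-\frac\pi2,\frac\pi2]$ on $[-L,L]^d$, then
\[
|\phi(f)|\le C\exp\big(-c\,(|t|s_L)^\gamma\big).
\]
\end{theorem}

The second estimate is the source of the lower bounds. Fix an admissible sequence.
A sequence of $[0,1]$-valued random variables $A$ is called \emph{non-negligible}
if $\liminf\E A>0$. A sequence $B$ of functions of the votes in $\{x_1\ge k'\}$ is
called \emph{mixing} if
\[
\lim_{D\to\infty}\;\limsup_{L\to\infty}\;\Var\,\E(B\mid\eta_{k'-DL})=0 .
\]

\begin{theorem}\label{th:steer}
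Let $p<p'$, $k=\lfloor pL\rfloor$ and $k'=\lfloor p'L\rfloor$. Suppose that each of
$\Omega_1,\dots,\Omega_m$ meets $\{p<x_1<p'\}$, and put
\[
V_\nu=s^{-1}S\big(\Lambda_\nu\cap\{k<x_1\le k'\}\big),\qquad \nu=1,\dots,m.
\]
Along an admissible sequence, let $A=A(\eta_k)$ and $B=B(\eta_{k'})$ be
non-negligible, and let $B$ be mixing. Then $AB\,\one_{\{V\in U\}}$ is
non-negligible for every nonempty open $U\subset\R^m$.
\end{theorem}

Thus the margins inside a slab can be steered anywhere while conditions are
imposed on both of its faces. The idea is that two conditions separated by $gL$
layers can be met together with probability at least $e^{-C/g}$. If thin slabs
have variance $o(g)s^2$, the votes in the gap are too concentrated to spoil this.
If they do not, they produce Gaussian decay of the Fourier transform, and we can
use analyticity.

\section{Conclusions}

For lattice voters the expected margin, which Kirsch introduced as the least
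squares weight, also determines the order of individual power. This remains true
at the critical point and ends there. Beyond it the margins are of order $N$,
while ties are much rarer than $1/N$.

The number and the shapes of the states are fixed in our results, and the lower
constants come from a compactness argument. At $J_c$, exact equality of power
would require the factors $\int_{D_\nu}\rho$, which depend on the geography. We
show that these factors are positive whenever $\Bz_\nu>0$. We do not compute them,
and we do not prove that the limit $\rho$ is unique.

\section{Appendix 1: Facts about the Ising model\label{app:facts}}

Until the last proof of the paper we assume $J\le J_c$. Then $\P$ is also the
limit of the measures with free and with periodic boundary conditions, and it has
all lattice symmetries. We use the Griffiths and FKG inequalities freely. The
symbol $\|\cdot\|$ denotes the $L^2$ norm.

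\medskip\noindent\textbf{Reflections.} A \emph{root} is a vector $\pm e_i$ or
$\pm e_i\pm e_j$ with $i\ne j$. For a root $\alpha$ and $k\in\Z$, the hyperplane
$H=\{\alpha\cdot x=k\}$ separates the lattice. The reflection
\[
\theta_kx=x-2\,\frac{\alpha\cdot x-k}{\alpha\cdot\alpha}\,\alpha
\]
is a lattice symmetry which fixes $H$ pointwise. Given the votes $X_H$ on $H$, the
two sides are independent \cite{Fol}. The conditional law of each side is the
limit of finite-volume measures with boundary values $X_H$ on $H$ and $+1$
elsewhere. (This limit dominates the conditional law given everything off that
side, and its average is dominated by $\P^+=\P$, so the two agree.) In particular
the conditional law satisfies FKG and is increasing in $X_H$.

If $F,F'$ depend on the votes in $\{\alpha\cdot x\ge k\}$, it follows that
\begin{equation}\label{eq:RP}
\E\big(F\,(\theta_kF')^*\big)=\E\big(\E(F|X_H)\,\E(F'|X_H)^*\big),
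\end{equation}
where $^*$ is complex conjugation. It also follows that $(\eta_k)$ is a stationary
reversible Markov chain. Its transition operator $\Pi$ is a self-adjoint
contraction on $L^2$. A bar will denote reflection in $\{x_1=0\}$.

\medskip\noindent\textbf{Domination.} Write $F\preceq W$ if $W+F$ and $W-F$ are
increasing. This relation is preserved by infima and $1$-Lipschitz functions of
$F$, and by conditioning both sides on a layer. By FKG it implies
$\Var F\le\Var W$, an observation of Newman \cite{New80}. Hence, if $W$ depends on
the votes on one side of the layer $k$,
\begin{equation}\label{eq:newman}
F\preceq W\quad\Longrightarrow\quad
\Var\,\E(F|\eta_k)\le\Var\,\E(W|\eta_k)=\Cov(W,\theta_kW).
\end{equation}

\medskip\noindent\textbf{Gaussian bounds.} The expectation of a product of votes is
at most that of the corresponding product for the centered Gaussian field with
covariance $G$ \cite{New75}. So $W=S(A)/\|S(A)\|$ satisfies
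\begin{equation}\label{eq:gauss}
\E W^4\le3,\qquad \E\,e^{W^2/4}\le\sqrt2,\qquad \P(|W|\ge u)\le2e^{-u^2/2}.
\end{equation}
The same holds in a box with free boundary conditions. If $W$ is a sum of
differences $X_x-X_y$ over $n$ distinct edges, then Gaussian domination \cite{FSS}
gives
\begin{equation}\label{eq:GD}
\P(|W|\ge u)\le2e^{-cJu^2/n}.
\end{equation}

\medskip\noindent\textbf{The two-point function.} For $1\le\lambda\le\ell$ and
$|z|\ge\ell$ we have
\begin{equation}\label{eq:growth}
G(z)\le C\ell^{-d}\chi(\ell),\qquad
\chi(\ell)\le C(\ell/\lambda)^{\min(2,\,d-1/4)}\chi(\lambda).
\end{equation}
The first bound holds because $G(z)\le G(y)$ when $|z|\ge d|y|$ \cite{MMS}. For
$d\ge3$ the second is \cite[Theorem 5.6]{ADC}, which has the constant $C(d)/J$.
Small $J$ causes no difficulty, since
\begin{equation}\label{eq:smallJ}
\chi(\ell)\le\sum_{n\ge0}(2d\tanh J)^n\le2\qquad\text{for }J\le\tfrac1{4d}.
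\end{equation}
For $d=2$, the function $\chi$ is bounded if $J<J_c$, and $G(z)$ is of order
$|z|^{-1/4}$ at $J_c$ \cite{MW}.

We record three consequences. First, $\Var S(A)\le|A|\chi(\operatorname{diam}A)$,
and a cube of side $\ell$ has variance of order $s_\ell^2$. With \eqref{eq:gauss}
this shows that $\|S_\nu\|$ and $\E|S_\nu|$ are of order $s$. Second, sets $A,A'$ of
diameter at most $C\lambda$ and at distance at least $\ell\ge\lambda$ satisfy
\begin{equation}\label{eq:cov}
\Cov\big(S(A),S(A')\big)\le C(\lambda/\ell)^{1/4}s_\lambda^2 .
\end{equation}
Third, for $h,u\ge1$,
\begin{equation}\label{eq:shell}
\sum_{|z_1|\le h,\;u<|z|\le2u}G(z)\le C\,h\,\chi(u)/u .
\end{equation}

The next lemma uses the reflected currents of \cite{ADTW,DP}.

\begin{lemma}\label{lem:free}
Let $G_Q$ be the two-point function of a box $Q$ with free boundary conditions.
Let $\theta$ run over the reflections in the $2d$ coordinate hyperplanes just
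outside $Q$. Then for $x,y\in Q$,
\[
G(x-y)\le G_Q(x,y)+\sum_\theta G(x-\theta y).
\]
\end{lemma}

\begin{proof}
Assume $x\ne y$ and $J>0$. Let $\mathbf P^{xy}_\Delta$ be the random current measure
on a finite set $\Delta$ with sources $x,y$. It converges to a measure
$\mathbf P^{xy}$ as $\Delta\uparrow\Z^d$ \cite[Section 2.1]{DP}. Let
$\mathcal Z_\Delta$ be the total weight of the sourceless currents, and let
$\mathcal E$ be the event that the cluster of $y$ is contained in $Q$. Summing over
this cluster $\mathcal C$ gives
\[
G_\Delta(x,y)\,\mathbf P^{xy}_\Delta(\mathcal E)
=\sum_{\mathcal C\subset Q}w(\mathcal C)\frac{\mathcal Z_{\Delta\setminus\mathcal C}}{\mathcal Z_\Delta}
\le\sum_{\mathcal C\subset Q}w(\mathcal C)\frac{\mathcal Z_{Q\setminus\mathcal C}}{\mathcal Z_Q}
=G_Q(x,y).
\]
Here $w(\mathcal C)$ is the weight of the currents on $\mathcal C$ which connect
$\mathcal C$ and have sources $x,y$. We used that
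$\mathcal Z_\Delta/\mathcal Z_{\Delta\setminus\mathcal C}$ increases with $\Delta$,
by Griffiths' inequalities.

If $\mathcal E$ fails, then for some $\theta$ the current joins $y$ through $Q$ to
the hyperplane of $\theta$. Call this local event $\mathcal E_\theta$. If
$\theta\Delta=\Delta$, the switching principle for reflected currents
\cite[Lemma 2.3]{DP} says that the sources $\{x,y\}$ and $\{x,\theta y\}$ give equal
weight to the event that $y$ is joined to the hyperplane in the folded current.
That event contains $\mathcal E_\theta$. Thus
$G_\Delta(x,y)\mathbf P_\Delta^{xy}(\mathcal E_\theta)\le G_\Delta(x,\theta y)$.
Let $\Delta\uparrow\Z^d$ in each of these inequalities, and add them.
\end{proof}

\section{Appendix 2: Proof of Theorem \ref{th:fourier}}

We first show that a slab still fluctuates after conditioning on the adjacent
layer, unless that layer is very unusual. Put $\beta=12d+25$.

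\begin{lemma}\label{lem:fluct}
Let $K$ be a sufficiently large integer and let $\ell$ be an integer with
$K^{24}\le\ell\le L/K^6$. Let $A\subset\{x_1\ge1\}$ be a box with first side at
least $\ell$ and all other sides at least $L$. Then
\[
\E\big(|S(A)-S(\bar A)|\;\big|\;\eta_0\big)\ge K^{-\beta}\big(L^{d-1}\ell\,\chi(\ell)\big)^{1/2}
\]
outside an event of probability at most $C(L/\ell)^de^{-K/4}$.
\end{lemma}

\begin{proof}
Place $n=\lfloor L/\ell\rfloor^{d-1}\ge K^6$ disjoint cubes $Q_i$ of side $\ell$ in
$A$. At the center of $Q_i$ take a cube $B_i$ of side $\lfloor\ell K^{-24}\rfloor$. Put
\[
v=\Var S(B_i),\qquad U_i=S(B_i)/\sqrt v,\qquad \bar U_i=S(\bar B_i)/\sqrt v.
\]
By \eqref{eq:cov}, distinct ones among these $2n$ variables have covariance at
most $CK^{-6}$.

\emph{Step 1: $\sum U_i^2$ is large.} We obtain the votes by giving independent
fair signs to the clusters of a random-cluster configuration $\omega$ \cite{RC}.
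Let $\Sigma_{ij}=\E(U_iU_j|\omega)\ge0$. The entry $\Sigma_{ii}$ is $1/v$ times the
number of connected pairs in $B_i\times B_i$, so it is increasing in $\omega$. The
law of $\omega$ dominates the product of the free measures on the $Q_i$. Hence
$\operatorname{tr}\Sigma$ stochastically dominates a sum of independent variables
$\zeta_i\ge0$, defined like $\Sigma_{ii}$ but in the free cube $Q_i$.

Lemma \ref{lem:free} and \eqref{eq:cov} give $\E\zeta_i\ge1-CK^{-6}\ge\frac12$, and
\eqref{eq:gauss} gives $\E\zeta_i^2\le3$. So $\E e^{-u\zeta_i}\le e^{-u/2+3u^2/2}$
for $u\geq0$. Taking $u=1/12$ we get
$\P(\operatorname{tr}\Sigma\le n/4)\le e^{-n/96}$.

We have $\Var\sum U_i\le Cn^2K^{-6}$. By \eqref{eq:gauss} and Jensen's inequality,
outside an event of probability $Cne^{-K/4}$,
\begin{equation}\label{eq:good}
U_i^2,\ \bar U_i^2,\ \Sigma_{ii}\le K\ \text{ for all }i,\qquad
\sum_{i,j}\Sigma_{ij}\le Cn^2K^{-5}.
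\end{equation}
Fix an $\omega$ which satisfies the bounds on $\Sigma$. Then
$\sum U_i^2-\operatorname{tr}\Sigma$ is a centered quadratic polynomial in the
signs, with variance at most $2\sum\Sigma_{ij}^2\le Cn^2K^{-4}$. A polynomial $F$ of
degree two in fair signs or in Gaussian variables satisfies
$\|F\|_{L^{2K}}\le2K\|F\|$, by hypercontractivity \cite{OD}. So the conditional
probability that $|\sum U_i^2-\operatorname{tr}\Sigma|\ge n/8$ is at most
$(C/K)^{2K}\le e^{-K}$.

\emph{Step 2: $F=\sum U_i\bar U_i$ is small.} The polynomial $F$ has nonnegative
coefficients. Thus $\E F^{2K}$ is at most the same moment of its Gaussian analogue.
By Wick's formula the analogue has second moment at most
$n+Cn^2K^{-12}\le Cn^2K^{-6}$. Hypercontractivity gives $\P(F\ge n/32)\le e^{-K}$.

Outside an event of probability $Cne^{-K/4}$ we now have
$\sum(U_i-\bar U_i)^2\ge n/8-n/16$. By \eqref{eq:good} this implies
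$\sum|U_i-\bar U_i|\ge n/(32\sqrt K)$. Given $\eta_0$, the variables $U_i$ and
$\bar U_i$ have the same law. Markov's inequality therefore shows that
\begin{equation}\label{eq:single}
\sum_i\E\big(|U_i-\E(U_i|\eta_0)|\;\big|\;\eta_0\big)\ge cn/\sqrt K
\end{equation}
outside a set of $\eta_0$ of probability $Cne^{-K/4}$.

\emph{Step 3: the fluctuations add up.} Fix $\eta_0$ satisfying \eqref{eq:single}.
In this step all expectations are conditional on $\eta_0$. Let $W_1,\dots,W_n$ be
the centered sums over the $B_i$, and $W_0$ the centered sum over the rest of $A$.
Let $\tilde W_i$ be independent variables with the same laws. The identity
\[
(w+w'-y)_+=\int\one_{\{w>u\}}\one_{\{w'>y-u\}}\,du,
\]
the FKG inequality and induction give $\E(\sum W_i-y)_+\ge\E(\sum\tilde W_i-y)_+$ for
all $y$ (compare \cite{CV}). By symmetrization and Khintchine's inequality,
\[
\E\Big|\sum W_i\Big|\ge\E\Big|\sum\tilde W_i\Big|\ge c\,\E\Big(\sum\tilde W_i^2\Big)^{1/2}
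\ge\frac c{\sqrt n}\sum_{i=1}^n\E|W_i|\ge c\sqrt{nv/K}.
\]
Since $S(\bar A)$ is an independent copy of $S(A)$, we have
$\E|S(A)-S(\bar A)|\ge\E|\sum W_i|$. Finally, \eqref{eq:growth} gives
$nv\ge cK^{-24(d+2)}L^{d-1}\ell\chi(\ell)$.
\end{proof}

Next we turn fluctuations into a loss of norm. Let $f$ be finitely supported in
$\{x_1\le k'\}$, and let $\psi_{k'}$ be a function of one layer with
$|\psi_{k'}|\le1$. For $k\le k'$ define
\begin{equation}\label{eq:psi}
f_k(\eta_k)=\sum_{x_1=k}f(x)X_x,\qquad \psi_{k-1}=\Pi\big(e^{if_k}\psi_k\big),\qquad
a_k=\|\psi_k\|^2 .
\end{equation}
Then $|\psi_k|\le1$ and $a_{k-1}\le a_k\le1$. Put
\[
Y_j=\sum_{k=1}^jf_k(\eta_k),\qquad \bar Y_j=\sum_{k=1}^jf_k(\eta_{-k}),\qquad
Z_j=Y_j-\bar Y_j .
\]

\begin{lemma}\label{lem:loss}
If $3\ell\le k'$, then
\[
\sum_{j=1}^{2\ell}\E\Big(|\psi_0(\eta_0)|^2\,|e^{iZ_j}-1|^2\Big)\le24\,\ell\,(a_{3\ell}-a_0).
\]
\end{lemma}

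\begin{proof}
We have $\psi_0(\eta_0)=\E(e^{iY_j}\psi_j(\eta_j)|\eta_0)$. By Pythagoras' theorem
and reflection,
\[
\|e^{-iY_j}\psi_0(\eta_0)-\psi_j(\eta_j)\|^2
=\|e^{-i\bar Y_j}\psi_0(\eta_0)-\psi_j(\eta_{-j})\|^2=a_j-a_0 .
\]
Write $\psi_j=\Pi u$ with $\|u\|^2=a_{j+1}$. Since $y^2(1-y^{2j})\le j(1-y^2)$ on
$[-1,1]$,
\[
\|\psi_j(\eta_j)-\psi_j(\eta_{-j})\|^2=2\langle u,\Pi^2(1-\Pi^{2j})u\rangle
\le2j(a_{j+1}-a_j).
\]
By the triangle inequality, the $j$-th term of the sum is at most
$8(a_j-a_0)+4j(a_{j+1}-a_j)$. Now sum over $j$.
\end{proof}

\begin{lemma}\label{lem:box}
Let $Q\subset\{x_1\ge1\}$ be a box with all sides between $L$ and $2L$, and let
$|t|\le\pi/2$. With $\gamma=1/(d(4\beta+9))$,
\[
\big\|\E(e^{itS(Q)}|\eta_0)\big\|^2\le C\exp\big(-c(|t|s)^\gamma\big).
\]
\end{lemma}

\begin{proof}
We may assume that $Q$ begins at layer $1$, that $t>0$, and that $T=ts$ is large.
Put $K=\lfloor T^\gamma\rfloor$ and $R=K^{2\beta+4}$. Use \eqref{eq:psi} with
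$f=t\one_Q$, $k'=2L$ and $\psi_{k'}=1$. We must show that $a_0\le e^{-cK}$.

Given all other votes, the votes at the even sites of $Q$ are independent, and each
takes both values with probability at least $c$. Hence $a_0\le e^{-ct^2L^d}$, and
we may assume $t^2L^d\le K$. Then $\chi(L)\ge T^2/K>2$, so $J>1/(4d)$ by
\eqref{eq:smallJ}.

\emph{Step 1: choice of two scales.} For integers $1\le h\le L$ let
\[
q(\ell)=\chi(\ell)/\ell,\qquad \hat q(h)=\max_{h\le\ell\le L}q(\ell),\qquad
F(h)=t^2L^{d-1}h^2\hat q(h).
\]
Then $T^2(h/L)^2\le F(h)\le T^2h/L$. Let $h$ be the least of $1,2,4,\dots$ with
$F(h)\ge K^{-2}$. We get $\min(L,TK/2)\le L/h\le T^2K^2$. Since $T\le CL^d$, this
implies
\[
4R^2\le L/h\le T^3 .
\]
Let $\hat\ell$ attain the maximum in $\hat q(h)$, and let $\ell$ be the integer in
$[Rh,L/R]$ nearest to $\hat\ell$. Then $\hat\ell/(2R)\le\ell\le R\hat\ell$.
Monotonicity of $\chi$ and \eqref{eq:growth} give $q(\ell)\ge c\hat q(h)/R$.
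Therefore
\begin{equation}\label{eq:Theta}
\Theta:=tK^{-\beta}\big(L^{d-1}\ell\chi(\ell)\big)^{1/2}
\ge cK^{-\beta}\,\frac\ell h\,\Big(\frac{F(h)}R\Big)^{1/2}
\ge c\,\frac\ell h\,\frac KR\ge cK .
\end{equation}

\emph{Step 2: $Z_j$ moves little in $h$ steps.} We claim that
\begin{equation}\label{eq:incr}
\P(|Z_{j'}-Z_j|>1)\le4e^{-K}\qquad\text{if }0\le j<j'\le2\ell,\quad j'-j\le h .
\end{equation}
If $h\ge2$, then $F(h)\le4F(h/2)<4K^{-2}$. Let $A$ consist of at most $h$ consecutive
layers of $Q$. Summing \eqref{eq:shell} over $u=h,2h,4h,\dots$ gives
\[
t^2\Var S(A)\le CF(h)\log(2L/h)\le CK^{-2}\log T,
\]
and \eqref{eq:incr} follows from \eqref{eq:gauss}. If $h=1$, the increment is $t$
times a sum of differences over at most $C\ell L^{d-1}$ distinct edges. As
$t^2\ell L^{d-1}\le K/R$, the claim follows from \eqref{eq:GD}.

\emph{Step 3: the norm decreases.} We may assume $a_0\ge e^{-K/8}$. Fix a residue
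class modulo $h$. Let $j_1<\dots<j_r$ be its members in $[1,2\ell]$, and put $j_0=0$
and $Z=Z_{j_r}$. Note that $j_r\ge\ell$. Let $\mathcal B$ be the event that
$|Z_{j_m}-Z_{j_{m-1}}|>1$ for some $m$. By \eqref{eq:incr},
$\P(\mathcal B)\le4T^3e^{-K}$.

Off $\mathcal B$, the sequence $Z_{j_m}$ comes within $\frac12$ of every odd multiple
of $\pi$ between $0$ and $Z$. So in all cases
\[
\sum_{m=1}^r|e^{iZ_{j_m}}-1|^2\ge\frac{|Z|}{2\pi}-1-|Z|\one_{\mathcal B}.
\]
Multiply by $|\psi_0(\eta_0)|^2$ and take expectations. By Lemma \ref{lem:fluct} and
$\|Z\|\le CT$, the result is at least
\[
\frac\Theta{2\pi}\big(a_0-CT^{3d}e^{-K/4}\big)-a_0-CT^{5/2}e^{-K/2}\ge\frac{\Theta a_0}{10}.
\]
We sum over the $h$ residue classes. Lemma \ref{lem:loss} and \eqref{eq:Theta} give
$a_{3\ell}\ge(1+cK/R)a_0$. The same argument applies to each of the first
$\lfloor L/(3\ell)\rfloor\ge R/4$ blocks of $3\ell$ layers. Hence $1\ge e^{cK}a_0$.
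\end{proof}

It remains to remove the part of $f$ outside the cube. The next lemma lets us
discard a half-space, at the price of a mirror image which can be put far away.
For a root $\alpha$, let $\E_k$ be the conditional expectation given the votes in
$\{\alpha\cdot x\le k\}$.

\begin{lemma}\label{lem:cut}
Let $f$ be finitely supported and $j\ge1$. Among any $w$ consecutive integers there
is a $k$ such that $\tilde f=f\one_{\{\alpha\cdot x\ge k\}}$ satisfies
\[
\phi(\tilde f-\tilde f\circ\theta_{k-j})=\big\|\E_{k-j}e^{iX(\tilde f)}\big\|^2
\ge|\phi(f)|^{2+2j/w}.
\]
\end{lemma}

\begin{proof}
The equality is \eqref{eq:RP}. Assume $\phi(f)\ne0$. The numbers
$a_k=\|\E_ke^{iX(f)}\|^2$ are nondecreasing and lie in $[|\phi(f)|^2,1]$. So one of
the given $k$ has $a_{k-1}/a_k\ge|\phi(f)|^{2/w}$. Put $F=e^{iX(\tilde f)}$ and
$b_n=\|\E_{k-n}F\|^2$. Then $b_0=a_k$ and $b_1=a_{k-1}$.

Let $F'$ be the translate of $F$ by $2\alpha/(\alpha\cdot\alpha)$, so that
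$\theta_{k-n}F=\theta_{k-n+1}F'$. For $n\ge1$, \eqref{eq:RP} gives
\[
b_n=\E\big(F\,(\theta_{k-n+1}F')^*\big)\le\|\E_{k-n+1}F\|\,\|\E_{k-n+1}F'\|
=\sqrt{b_{n-1}b_{n+1}} .
\]
Thus $b_j\ge b_0(b_1/b_0)^j$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fourier}]
We may assume $L\ge2$. We apply Lemma \ref{lem:cut} with $j=6\kappa L$ to the roots
\[
e_1,\ e_1+e_2,\ e_2,\ \dots,\ e_d,\ e_d-e_1,\ -e_1,\ -e_1-e_2,\ -e_2,\ \dots,\ -e_d
\]
in turn. Each time, the function $\tilde f-\tilde f\circ\theta_{k-j}$ is the input of
the next step. For a coordinate root we choose $k\in(-L,-L/2]$. For a diagonal root
we choose $k\in(-3\kappa L,-2\kappa L]$, so that nothing inside
$[-\kappa L,\kappa L]^d$ is cut off. In both cases $w\ge L/4$.

Consecutive roots $\alpha,\alpha'$ have $\alpha\cdot\alpha'=1$. If $|x|\le\kappa L$
and $\alpha\cdot x\ge k$, then
\[
\alpha'\cdot\theta_{k-j}x\le2\kappa L-j=-4\kappa L .
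\]
So each step discards the whole mirror image created by the preceding step. In the
last step $\tilde f=t\one_Q$, where $Q$ is a box with sides between $L$ and $2L$. The
$4d-1$ steps together give
\[
|\phi(f)|^{(2+48\kappa)^{4d-1}}\le\big\|\E_{k-j}e^{itS(Q)}\big\|^2 .
\]
After a lattice symmetry, Lemma \ref{lem:box} bounds the right side.
\end{proof}

\section{Appendix 3: Proof of Theorem \ref{th:steer}}

An ergodic self-adjoint Markov semigroup is positivity improving \cite{Sim}. We
need a quantitative form of this principle, which we get from Carne's formula
\cite{Car}.

\begin{lemma}\label{lem:gap}
For $\delta\in(0,1)$ and an integer $D\ge1$ there is $C=C(\delta,D)$ with the
following property. Let $A$ and $B$ be $[0,1]$-valued functions of the votes in
$\{x_1\le k\}$ and $\{x_1\ge k'\}$ respectively. Suppose that
\[
\E A\ge\delta,\qquad\E B\ge\delta,\qquad\Var\,\E(B|\eta_{k'-DL})\le\delta^4/4 .
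\]
If $k'-k\ge gL$ with $CL^{-1/2}\le g\le1$, then $\E(AB)\ge e^{-C/g}$.
\end{lemma}

\begin{proof}
Replace $A$ and $B$ by their conditional expectations given $\eta_k$ and
$\eta_{k'}$. Put $m=k'-k$ and $w(n)=\langle A,\Pi^nB\rangle\ge0$. Then
$\E(AB)=w(m)$, and $w(n)\ge\delta^2/2$ for all $n\ge DL$. So we may assume $m<DL$.
If $m$ is odd, replace $B$ by $\Pi B$ and $m$ by $m-1$.

Choose an integer $b$ with $2e^{-b^2/2}\le\delta^2/4$, and put
$r=\lceil2bDL/m\rceil\le C/g$. Our assumption on $g$ ensures that $m/(br)\ge2$. Let
$u$ be the largest even integer not exceeding $m/(br)$. Then
$r^2u\ge rm/(2b)\ge DL$.

Carne's formula states that $y^{r^2}$ is the expectation of the Chebyshev polynomial
$T_{|\zeta|}(y)$, where $\zeta$ is a sum of $r^2$ independent fair signs. Drop the
terms with $|\zeta|>br$. By Hoeffding's inequality we obtain a polynomial of degree
at most $br$ which differs from $y^{r^2}$ by at most $\delta^2/4$ on $[-1,1]$. The
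absolute values of its coefficients sum to at most $3^{br}$. Inserting $y=\Pi^u$, we
find an even $m'\le m$ with $w(m')\ge3^{-br}\delta^2/4$.

The function $F=A\cdot\Pi^{m'}B$ is at most $A$ and at most $\Pi^{m'}B$. Hence
\[
w(m)\ge\langle F,\Pi^{m-m'}F\rangle=\|\Pi^{(m-m')/2}F\|^2\ge\langle F,1\rangle^2
=w(m')^2\ge e^{-C/g}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:steer}]
It suffices to find, in any subsequence, a further subsequence along which the
claim holds. So we pass to subsequences freely. We may assume that
$\chi(gL)/\chi(L)$ converges for each rational $g>0$. The limits decrease to some
$\vartheta\ge0$ as $g\downarrow0$.

Below, $g$ runs through the numbers $4^{-n}$. We write $o(g)$ for a quantity whose
absolute value, divided by $g$, tends to zero when we take first
$\limsup_{L\to\infty}$ and then $g\to0$. By \eqref{eq:shell},
\begin{equation}\label{eq:far}
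\sum_{|z_1|\le5gL,\;\sqrt gL<|z|\le CL}G(z)\le C\sqrt g\,\chi(L).
\end{equation}

\medskip\noindent\textbf{Case 1: $\vartheta=0$.} Let $V''$ be the contribution to $V$
of any set of sites within $\lceil gL\rceil$ consecutive layers, in any coordinate
direction. By \eqref{eq:far}, its components have variance at most
$Cg\big(\chi(\sqrt gL)/\chi(L)+\sqrt g\big)=o(g)$. So by \eqref{eq:gauss}, for any
fixed $\eps>0$ and $C_1$,
\begin{equation}\label{eq:thin}
\limsup_{L\to\infty}\P(|V''|\ge\eps)\le\tfrac12e^{-C_1/g}\qquad\text{for all small }g.
\end{equation}

For a rational box $\Delta=\prod(y_i,y_i']$, let $V^\Delta$ be the contribution to
$V$ of the sites in $L\Delta$. We may assume that $V$ and all $V^\Delta$ converge in
law. Let $\mathcal S$ and $\mathcal S(\Delta)$ be the supports of the limits.

\emph{Step 1: closing a gap.} Let $\tilde V$ be $V$ or one of the $V^\Delta$, and
suppose that it involves only sites in $\{x_1>j\}$. Let $v$ lie in the support of
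its limit law, and let $\tilde A$ be a non-negligible function of the votes in
$\{x_1\le j\}$. We claim that
\begin{equation}\label{eq:glue}
\tilde A\,\one_{\{|\tilde V-v|<4\eps\}}\quad\text{is non-negligible for every }\eps>0 .
\end{equation}
Write $\tilde V=V'+V''$, where $V''$ comes from the first $\lceil gL\rceil$ layers
after $j$. Put
\[
\tilde B=\min\big(1,(3-|V'-v|/\eps)_+\big).
\]
By \eqref{eq:thin} there is $\delta>0$ such that $\E\tilde A,\E\tilde B\ge\delta$ for
all small $g$ and large $L$. Moreover $\tilde B\preceq\eps^{-1}\sum_\nu V'_\nu$. By
\eqref{eq:newman} and \eqref{eq:cov}, Lemma \ref{lem:gap} applies with a $D$ that is
independent of $g$. So $\E(\tilde A\tilde B)\ge e^{-C_1/g}$, with $C_1$ independent
of $g$. Subtracting \eqref{eq:thin} for one small $g$ proves \eqref{eq:glue}.

\emph{Step 2: $\mathcal S=\R^m$.} By symmetry, \eqref{eq:glue} holds in every
coordinate direction. So if a hyperplane cuts $\Delta$ into two rational boxes
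$\Delta'$ and $\Delta''$, then
\begin{equation}\label{eq:sumset}
\mathcal S(\Delta)\supset\mathcal S(\Delta')+\mathcal S(\Delta'').
\end{equation}
Let $\Delta$ be a rational cube whose closure lies in $\Omega_\nu\cap\{p<x_1<p'\}$.
Cut it into $r^d$ equal cubes. For each of them the limit law is symmetric and lives
on the $\nu$-th axis. By \eqref{eq:growth}, its standard deviation $\sigma$ satisfies
\[
c\,r^{-d+1/8}\le\sigma\le Cr^{-d/2}.
\]
Its fourth moment is at most $3\sigma^4$, so its support contains points $\pm y$ with
$\sigma/4\le y\le4\sigma$. The signed sums of these $r^d$ numbers come within
$Cr^{-d/2}$ of every point of $[-cr^{1/8},cr^{1/8}]$. Let $r\to\infty$. By
\eqref{eq:sumset}, the closed set $\mathcal S(\Delta)$ is the whole $\nu$-th axis.

Now cut a box containing all the $\Omega_\nu$ by a grid so fine that there is such a
cube among the cells for every $\nu\le m$. All cells have nonempty support, so
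\eqref{eq:sumset} gives $\mathcal S=\R^m$.

\emph{Step 3: attaching $B$.} Choose $v$ and $\eps$ such that $U$ contains the ball of
radius $6\eps$ around $v$. By Steps 1 and 2, $A\one_{\{|V-v|<4\eps\}}$ is
non-negligible. Write $V=V'+V''$, where now $V''$ comes from the last
$\lceil gL\rceil$ layers up to $k'$. By \eqref{eq:thin}, the expectation of
$A'=A\one_{\{|V'-v|<5\eps\}}$ is bounded below, independently of small $g$. Since $B$
is mixing, Lemma \ref{lem:gap} gives $\E(A'B)\ge e^{-C_1/g}$ with $C_1$ independent
of $g$. Subtracting \eqref{eq:thin} finishes this case.

\medskip\noindent\textbf{Case 2: $\vartheta>0$.} We may assume that the finite
measures $\E(AB\one_{\{V\in\,\cdot\,\}})$ converge weakly to a measure $\mu$. By Lemma
\ref{lem:gap}, $\mu\ne0$. We shall prove that
\begin{equation}\label{eq:gaussdecay}
|\hat\mu(\tau)|^2\le e^{-c\vartheta|\tau|^2},\qquad\tau\in\R^m .
\end{equation}
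Then $\mu$ has a nonzero real analytic density. So $\mu(U)>0$, and the theorem
follows.

Fix $\tau\ne0$. Quantities written $o(g)$ or $O(g^2)$ may depend on $\tau$. Use
\eqref{eq:psi} with $X(f)=\tau\cdot V$ and $\psi_{k'}=B$. Then
$|\hat\mu(\tau)|^2\le\liminf a_k$. Choose $\nu$ with $|\tau_\nu|=|\tau|$, and a cube
$Q$ of side at least $cL$ on which $f=\tau_\nu/s$. Put $\ell=\lfloor gL\rfloor$.
Consider any $3\ell$ consecutive layers which meet $Q$, and renumber them
$1,\dots,3\ell$. Let $\ell<j\le2\ell$ and $Y=Y_j$. The following estimates are uniform
in the block and in $j$.

Let $W$ be defined like $Y$, with $|f|$ in place of $f$. Then $Y\preceq W$ and
$\E Y^4\le\E W^4=O(g^2)$. Furthermore,
\[
\Cov(W,\bar W)\le\frac{C|\tau|^2}{L\chi(L)}\sum_{|z_1|\le4\ell,\;|z|\le CL}|z_1|\,G(z)=o(g).
\]
Indeed, the terms with $|z|\le g^2L$ give $O(g^2)$. Those with $|z|>\sqrt gL$ give
$o(g)$ by \eqref{eq:far}. The others give $o(g)$ because $\chi(\sqrt gL)/\chi(L)$ and
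$\chi(g^2L)/\chi(L)$ both tend to $\vartheta$.

By \eqref{eq:newman}, $\|\E(Y|\eta_0)\|^2=o(g)$. For $r>0$, the function
$F=\min(Y^2,rg)$ satisfies $F\preceq2\sqrt{rg}\,W$ and $\E(Y^2-F)\le\E Y^4/(rg)$. Apply
\eqref{eq:newman} to $F$, and let $r\to\infty$ after $g\to0$. We get
$\E|\E(Y^2|\eta_0)-\E Y^2|=o(g)$. Now $\E(Z_j^2|\eta_0)=2\Var(Y|\eta_0)$ and
$|e^{iz}-1|^2\ge z^2-z^4$. Therefore
\begin{equation}\label{eq:wn}
\E\big(|\psi_0(\eta_0)|^2|e^{iZ_j}-1|^2\big)\ge2a_0\,\E Y^2-o(g).
\end{equation}

Let $Y'$ be the part of $Y$ that comes from the middle half of the cross-section of
$Q$. Sites of $Q$ contribute nonnegative terms to $\E((Y-Y')Y')$. The other sites are
at distance at least $cL$ from those of $Y'$, and contribute $O(g^2)$ by
\eqref{eq:growth}. The sites of $Y'$ contain at least $cg^{1-d}$ disjoint cubes of
side $\ell$. Hence
\[
\E Y^2\ge2\E(YY')-\E Y'^2\ge\E Y'^2-O(g^2)\ge c\vartheta|\tau|^2g-O(g^2).
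\]
Together with \eqref{eq:wn} and Lemma \ref{lem:loss}, this gives
\[
a_{3\ell}\ge(1+c\vartheta|\tau|^2g)\,a_0-o(g).
\]
We may assume $\hat\mu(\tau)\ne0$. Then $a_0$ is bounded below for every block, and
the term $o(g)$ can be absorbed by halving $c$. There are at least $c/g$ disjoint
blocks. Multiplying their inequalities, and letting $L\to\infty$ and then $g\to0$, we
obtain \eqref{eq:gaussdecay}.
\end{proof}

\section{Appendix 4: Proofs for Sections \ref{sec:results} and \ref{sec:power}\label{app:main}}

Fix $\kappa$ and let $L$ be large. Let $A_1,\dots,A_m$ be disjoint subsets of
$[-\kappa L,\kappa L]^d$, each containing a cube of side at least $L/\kappa$. Put
$V=(S(A_1),\dots,S(A_m))/s$. For $n$ of the correct parity, Fourier inversion gives
\begin{equation}\label{eq:inv}
\P(sV=n)=\Big(\frac2s\Big)^m\rho_L\Big(\frac ns\Big),\qquad
\rho_L(u)=\frac1{(2\pi)^m}\int_{|\tau|\le\pi s/2}\E\,e^{i\tau\cdot(V-u)}\,d\tau .
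\end{equation}
Conditioning on a layer $\eta$ gives the same formula with a real function
$\rho_L(u|\eta)$.

\begin{lemma}\label{lem:local}
In this situation the following hold.
\begin{enumerate}
\item $|\rho_L|\le C$. If $V$ converges in law along an admissible sequence, then the
limit has a smooth density $\rho$, and $\rho_L\to\rho$ uniformly.
\item Let $\eta$ be a layer which meets $[-\kappa L,\kappa L]^d$ and has all $A_i$
strictly on one side. Then $\|\E(e^{i\tau\cdot V}|\eta)\|\le Ce^{-c|\tau|^\gamma}$ for
$|\tau|\le\pi s/2$. Consequently $\sup_u|\rho_L(u|\eta)|$ and
$\sup_u|\nabla\rho_L(u|\eta)|$ are bounded in $L^2$.
\item If $A\subset[-\kappa L,\kappa L]^d$ is disjoint from all $A_i$, then
\[
\P\big(sV=n,\ |S(A)|\ge Rs\big)\le Cs^{-m}/R\qquad\text{for all $n$ and all }R>0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $i$ with $|\tau_i|=|\tau|$. Apply Theorem \ref{th:fourier} around the cube in
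$A_i$, at a scale comparable to $L$. For every $f$ supported in
$[-3\kappa L,3\kappa L]^d\setminus\bigcup A_i$ we get
\begin{equation}\label{eq:decay}
\big|\E\,e^{i\tau\cdot V+iX(f)}\big|\le Ce^{-c|\tau|^\gamma},\qquad|\tau|\le\pi s/2 .
\end{equation}
Part (1) follows by taking $f=0$ and using dominated convergence. For (2), choose $f$
such that $-X(f)$ is the mirror image of $\tau\cdot V$, and use \eqref{eq:RP}.

For (3) put $W=S(A)/s$. The quantity $|\E(e^{i\tau\cdot V}(1-\cos\eps W))|$ is at most
$C\eps^2$, and by \eqref{eq:decay} also at most $Ce^{-c|\tau|^\gamma}$. Taking the
geometric mean and inverting, we find
$\E(\one_{\{sV=n\}}(1-\cos\eps W))\le C\eps s^{-m}$. Now use
\[
\one_{\{|W|\ge R\}}\le R\int_0^{2/R}(1-\cos\eps W)\,d\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Smoothness and (1) are Lemma \ref{lem:local}(1). We prove (2) by induction on $M$.
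Fix $u\in\R^M$ and results $n$ with $n/s\to u$. By (1), it is enough to show that
$s^M\P(S_\nu=n_\nu\text{ for all }\nu)$ is bounded below along some subsequence.

Let $I$ be the set of those $\nu$ for which $\sup_{\Omega_\nu}x_1$ is maximal. Choose
$p$ below this maximum and above the suprema of all other states. Then choose $p'>p$
such that every $\Omega_\nu$ with $\nu\in I$ meets both $\{p<x_1<p'\}$ and
$\{x_1>p'\}$. With $k=\lfloor pL\rfloor$ and $k'=\lfloor p'L\rfloor$, write
\[
(S_\nu/s)_{\nu\in I}=V^0+V^1+V^2 ,
\]
where the three terms come from $\{x_1\le k\}$, $\{k<x_1\le k'\}$ and $\{x_1>k'\}$.
The middle part will bring us close to the target, and the last part will hit it
exactly.

\emph{Step 1: the last part.} Let $\rho_L(\cdot|\eta_{k'})$ belong to $V^2$. Pass to a
subsequence along which $V^2$ converges in law, and choose a point $v$ at which the
limit density is positive. Put
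\[
B_0=\inf_{|y-v|\le\eps}\rho_L(y|\eta_{k'}),\qquad B=\min\big(1,\max(0,B_0)\big).
\]
By Lemma \ref{lem:local}, $\|B_0\|\le C$ and $\E B_0\ge\rho_L(v)-C\eps$. So $B$ is
non-negligible for some small $\eps>0$, which we fix.

We check that $B$ is mixing. Define $B^{(r)}$ like $B$, but with the integral in
\eqref{eq:inv} restricted to $|\tau|\le r$. Since
$\cos(\tau\cdot(V^2-y))\preceq|\tau|\sum_\nu V^2_\nu$, we have
\[
B^{(r)}\preceq C(r)\,\E\Big(\sum_\nu V^2_\nu\,\Big|\,\eta_{k'}\Big).
\]
So $B^{(r)}$ is mixing, by \eqref{eq:newman} and \eqref{eq:cov}. By Lemma
\ref{lem:local}(2), $\|B-B^{(r)}\|\to0$ as $r\to\infty$, uniformly in $L$. Hence $B$ is
mixing too.

\emph{Step 2: the middle part.} For an open ball $U\subset\R^I$ let
$F_U=\E(\one_{\{V^1\in U\}}B\,|\,\eta_k)$. We claim that
\begin{equation}\label{eq:FU}
\lim_{\delta\to0}\;\limsup_{L\to\infty}\;\P(F_U<\delta)=0 .
\end{equation}
Otherwise there would be a subsequence and numbers $\delta_L\to0$ for which
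$A=\one_{\{F_U<\delta_L\}}$ is non-negligible. But
$\E(AB\one_{\{V^1\in U\}})\le\delta_L$, which contradicts Theorem \ref{th:steer}.

\emph{Step 3: the other states.} Let
$\mathcal R=\{S_\nu=n_\nu\text{ for all }\nu\notin I\}$. This event depends only on
votes in $\{x_1<k\}$. By the induction hypothesis,
$\P(\mathcal R)\ge cs^{-(M-|I|)}$. Lemma \ref{lem:local}(3) and (2) then give
\[
\P(|V^0|\ge R\mid\mathcal R)\le C/R,\qquad
\P(\mathcal E\mid\mathcal R)\le C\,\P(\mathcal E)^{1/2}
\]
for every $R>0$ and every event $\mathcal E$ determined by $\eta_k$. If $I$ contains all
states, as it does for $M=1$, then $\mathcal R$ is the sure event and these bounds are
immediate.

Choose $R$ with $C/R\le\frac14$. Cover the ball of radius $R$ around $u_I-v$ by
finitely many open balls $U$ of radius $\eps/4$. By \eqref{eq:FU}, there is $\delta>0$
such that the event
\[
\mathcal G=\{|V^0|<R,\ \text{and } F_U\ge\delta\text{ for all these }U\}
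\]
satisfies $\P(\mathcal G|\mathcal R)\ge\frac12$ for large $L$.

Fix votes in $\{x_1\le k\}$ for which $\mathcal G\cap\mathcal R$ occurs, and a ball
$U$ of the cover which contains $u_I-v-V^0$. If $V^1\in U$ and $L$ is large, then
$n_I/s-V^0-V^1$ lies within $\eps$ of $v$. It also has the parity required of $V^2$.
By \eqref{eq:inv}, the probability that $V^2$ takes exactly this value, given the votes
in $\{x_1\le k'\}$, is at least $(2/s)^{|I|}B$. Therefore
\[
\P(S_\nu=n_\nu\text{ for all }\nu)\ge(2/s)^{|I|}\,\delta\,\P(\mathcal G\cap\mathcal R)
\ge c\,s^{-M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The upper bound is Lemma \ref{lem:local}(1). If the lower bound failed, there would be
an admissible sequence and results $n$ with $|n|\le Rs$ whose probability is
$o(s^{-M})$. Along a subsequence, $n/s$ converges to some $u$ and the margins converge
in law. Theorem \ref{th:limit}(1) gives $\rho(u)=0$, which contradicts Theorem
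\ref{th:limit}(2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:power}]
The voter $x$ can change $\xi_\nu$ exactly when $S_\nu-X_x\in\{0,1\}$. Only one of these
two values has the correct parity.

(1) Consider the situation of Theorem \ref{th:limit} and any sequence of voters
$x\in\Lambda_\nu$. Removing $x$ from $\Lambda_\nu$ does not change the limit law, and
Lemma \ref{lem:local} still applies. Sum \eqref{eq:inv} over those margins of the other
states which make $\nu$ decisive. The terms with all margins below $Rs$ in absolute
value form $2/s$ times a Riemann sum for the integral of $\rho$ over
$D_\nu\cap\{|u|<R\}$. By Lemma \ref{lem:local}(3), the other terms add up to at most
$C/(Rs)$. Letting $R\to\infty$ proves \eqref{eq:powlimit}, with a finite limit.

If $\Bz_\nu=0$, then $\Pow(x)=0$. Otherwise $2^{1-M}\le\Bz_\nu\le1$, and the limit is
positive because $\rho>0$. There are finitely many council rules, and $\E|S_\nu|$ is of
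order $s$. The two-sided bound now follows by the subsequence argument of the
preceding proof.

(2) Let $J>J_c$ and $S'=S_\nu-X_x$. Under $\P^+$ the mean of $S'$ is at least
$2\delta N_\nu$ for some $\delta=\delta(J)>0$. Its variance is at most $CN_\nu$, because
truncated correlations decay exponentially \cite{MW,DGR}. Condition on the votes at the
odd sites. The remaining votes are independent and uniformly nondegenerate, so each
value of $S'$ has conditional probability at most $CN_\nu^{-1/2}$.

By Chebyshev's inequality, the conditional mean of $S'$ is below $\delta N_\nu$ with
probability at most $C/N_\nu$. When it is not, Hoeffding's inequality bounds the
conditional probability of $S'\le1$ by $Ce^{-cN_\nu}$. Hence
$\P^+(|S'|\le1)\le CN_\nu^{-3/2}$, and the same holds for $\P^-$. Finally,
$\E|S_\nu|\le N_\nu$.
\end{proof}

\end{document}
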